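\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cv}{\mathsf c}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\title{Gaussian eigenfunctions of a rough Witten Laplacian on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $M$ be any closed connected Riemannian manifold of dimension $d\ge2$. Let the weight $H$ be a smooth function plus a positive multiple of the fractional Gaussian field of Hurst index $\alpha$. We show that there is $\alpha_d<1/2$ such that, for $\alpha_d<\alpha<1/2$, the Witten Laplacian $\Delta_w=\Delta-\nabla H\cdot\nabla$ almost surely satisfies Berry's random wave conjecture. Its entire sequence of eigenfunctions, multiplied by $e^{-H/2}$, converges locally in law to the monochromatic Gaussian wave and is quantum uniquely ergodic. The operator does not depend on the energy, and nothing is assumed about the geodesic flow. As applications, eigenfunctions with nearby eigenvalues are asymptotically independent, and the $n$-th eigenfunction has at least a constant times $n$ nodal domains. The proof perturbs the weight in order to derive a Stein identity for every approximate eigenfunction.
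\end{abstract}

\section{Introduction}

Stein's method \cite{stein} rests on the fact that the identity $\E[Z\psi(Z)]=\E\psi'(Z)$ characterizes the normal law. Meckes \cite{meckes} applied it to the value of a Laplace eigenfunction at a random point of a manifold. Du \cite{du} moved the random point by a diffusion and reached the Witten Laplacian $\Delta_w=\Delta-\nabla H\cdot\nabla$. Both results bound the distance to the normal law by the fluctuation of $\ip{\nabla f_i}{\nabla f_j}$. This is useful when the dimension grows. In fixed dimension that fluctuation is not small even for a Gaussian wave. So the question remains whether a given manifold carries a weight whose eigenfunctions actually become Gaussian.

For chaotic systems, Gaussian behavior is predicted by Berry's conjecture \cite{berry}. We use its formulation through local limits, due to Abert, Bergeron and Le Masson \cite{ablm} and Ingremeau \cite{ing}. Gaussian limits have been proved for special eigenfunctions of the torus \cite{bourgain}, for random superpositions of eigenfunctions \cite{ablm}, and for Lagrangian states propagated by noisy chaotic dynamics \cite{iv}. The weaker property of equidistribution holds for random eigenbases of the sphere \cite{zel}, and it can be produced by nonlocal random perturbations of the Laplacian \cite{cg}. In the discrete setting, Backhausz and Szegedy \cite{bs} proved that almost eigenvectors of random regular graphs are Gaussian; see also \cite{dm}, and see \cite{bdh,and} for delocalization in lattice Anderson models. We know of no published result that gives the Gaussian limit for the eigenfunctions of a fixed differential operator on a general manifold.

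We prove such a result here. Let $M$ be closed, connected, of dimension $d\ge2$ and of volume one. Let $e_j$ be a real orthonormal basis with $-\Delta e_j=\mu_j^2e_j$, and put
\begin{equation}\label{H}
H=H^\circ+H^g,\qquad H^g=\vartheta\sum_{\mu_j>0}\mu_j^{-d/2-\alpha}g_je_j .
\end{equation}
Here $H^\circ$ is any smooth function, $\vartheta>0$ is arbitrary, and the $g_j$ are independent standard Gaussians. Almost surely $H$ is H\"older of every order below $\alpha$. We define $-\Delta_w$ by the form $\int|\nabla f|^2e^{-H}dx$ on $L^2(e^{-H}dx)$. A real function $f$ in its domain is a \emph{quasimode} of energy $\nu$ if
\begin{equation}\label{quasi}
\|f\|_{L^2(e^{-H})}=1,\qquad \|(\Delta_w+\nu)f\|_{L^2(e^{-H})}\le\nu^{1/4}.
\end{equation}
Every normalized real eigenfunction is a quasimode. Berry's wave $\mathcal B$ is the centered Gaussian field on $\mathbb R^d$ with covariance $\cJ(|p-p'|)$, where $\cJ(|p|)$ is the average of $e^{ip\cdot\xi}$ over $\xi\in S^{d-1}$.

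Our main result, Theorem \ref{main}, holds for $\alpha_d<\alpha<1/2$, where $\alpha_d<1/2$ depends only on $d$. It says that for almost every $H$, along \emph{every} sequence of quasimodes with $\nu\to\infty$,
\begin{equation}\label{berry}
\Big(e^{-H(x)/2}f\big(\exp_x(\mathbf e\,p/\sqrt\nu)\big)\Big)_{p\in\mathbb R^d}\ \longrightarrow\ \mathcal B
\end{equation}
in finite-dimensional distributions. The only randomness in \eqref{berry} is that of the point $x$ and the orthonormal frame $\mathbf e$ at $x$. Quantum unique ergodicity holds as well.

The idea is as follows. We add a Gaussian combination $w$ of nearby eigenfunctions to a quasimode $u$, and reveal only $v=u+w$. Let $\phi$ be a function of $v$ that is locally orthogonal to $v$. We can perturb the potential by $\phi$ times an independent random wave without disturbing $v$. This shows that $\phi$ is nearly orthogonal to all quasimodes, and hence to $w$. Gaussian integration by parts in $w$ turns that orthogonality into Stein's identity, with a variance that may depend on the position. The symmetry of a covariance kernel then forces the variance to be constant.

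Studying almost eigenvectors after adding Gaussian noise is an idea of \cite{bs}. We take from \cite{bdh} the use of matrix concentration and a self-consistent equation for a weak potential. The stability argument in Section 4 is the contraction principle of \cite{hrs}, and the net argument in Section 5.2 follows the treatment of compressible vectors in \cite{rv}.

The paper proceeds as follows. After the notation, Section 2 collects kernel estimates. Section 3 replaces $\Delta_w$ near a given energy by a Gaussian matrix, and Section 4 computes its resolvent. Section 5 contains the perturbation argument and Section 6 derives the Stein identity. The last section proves the main theorem and its applications.

\subsection{Notation}

We write $P=\sqrt{-\Delta}$, $r=d(x,x')$ and $\tau_d=(2\pi)^{-d}|S^{d-1}|$. The frame bundle $\mathcal O(M)$ carries its natural probability measure. The $L^2(dx)$ norm and the operator norm are both denoted by $\|\cdot\|$, and $\ip{\cdot}{\cdot}$ is antilinear in the first slot. Functions act by multiplication. The operator $B\circ B'$ has kernel $B(x,x')B'(x,x')$. We fix a smooth even cutoff $\chi$, equal to one on $[-1,1]$, supported in $(-2,2)$ and nonincreasing on $[0,\infty)$.

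The large parameter is $\lambda$, with $\lambda^2\in\mathbb N$. Put $\beta=1-2\alpha>0$ and
\[
N=\lambda^{d-1},\quad \gamma=\lambda^\beta,\quad T=\lambda^\kappa,\quad \eta=T^{-1},\quad \epsilon=T^{-8},\quad R=T^{10},\quad L=T^{40}.
\]
Exponents $c,C>0$ depend only on $d$ and may change from line to line. The symbol $\lesssim$ hides a factor independent of $\lambda$. We write
\[
a\lessapprox b\ \text{ if } a\le\gamma^Cb,\qquad a\prec b\ \text{ if } a\le T^Cb,\qquad\text{for all large }\lambda.
\]
A quantity is \emph{negligible} if it is $O(\lambda^{-c})$. The number $\kappa$ is any element of $[A\beta,\kappa_0]$. We take $\kappa_0=\kappa_0(d)$ so small that the factors $T^C$ below preserve negligibility. We take $A=A(d)$ so large that the factors $\gamma^C$ in Sections 3--5.1 are at most $T^{1/100}$. The number $\alpha_d$ is chosen last.

An event holds \emph{with high probability} if it fails with probability $O(\lambda^{-k})$ for every $k$. It then holds almost surely for all large $\lambda$.

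Let $\cH$ be the span of the $e_j$ with $\mu_j\le R^2\lambda$, and let $\Pi$ be the projection on $\cH$. Operators on $\cH$ and their inverses are extended by zero. On $\cH$ we put
\[
D=D(P)=\frac{P^2-\lambda^2}{2\lambda},\qquad \Lambda=|D|+L,\qquad \|B\|_*=\|\Lambda^{-1/2}B\Lambda^{-1/2}\| .
\]
Finally, $\Pi_\Omega$ is the spectral projection on $|P-\lambda|\le\Omega$.

\section{Kernel estimates on the manifold}

We use four classical facts.
\begin{enumerate}
\item[(K1)] For even $b\in C_c^\infty(\mathbb R)$, $\mu\ge1$ and all $i,k$, we have $|\nabla_x^ib(P/\mu)(x,x')|\lesssim\mu^{d+i}(1+\mu r)^{-k}$ \cite{sogge}.
\item[(K2)] The projections $E_k=1_{[k-1,k)}(P)$ satisfy $E_k(x,x)\lesssim k^{d-1}$ and $\|E_k\|_{L^2\to L^4}^2\lesssim k^{(d-1)/2-1/4}$ \cite{sogge}. Also $\|1_{B(x,s)}E_k\|^2\lesssim s$ for $s\ge1/k$ \cite{soggeloc}.
\item[(K3)] Let $\varrho$ be real and even, with $\int\varrho=1$ and $\hat\varrho$ smooth and supported within half the injectivity radius. The Hadamard parametrix \cite{hangzhou} gives, for $\mu\ge1$,
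\[
\varrho(P-\mu)(x,x')=\tau_d\mu^{d-1}\Big[\Theta(x,x')\cJ(\mu r)+O\big(\mu^{-1}(1+\mu r)^{-(d-1)/2}\big)\Big].
\]
The function $\Theta$ is smooth, equals one on the diagonal, and vanishes when $r$ exceeds half the injectivity radius. Moreover $\cJ(z)=C_dz^{-(d-1)/2}[\cos(z-(d-1)\pi/4)+O(1/z)]$.
\item[(K4)] If $B$ is a classical pseudodifferential operator of order zero, and $\bar\sigma_B$ is the Liouville average of its principal symbol, then $\sum_{\mu_j\le\mu}\ip{e_j}{Be_j}=\bar\sigma_B\tau_d\mu^d/d+O(\mu^{d-1})$ \cite[Section 29.1]{hor}.
\end{enumerate}
In (K3) we use a function $\varrho_0$ with $\hat\varrho_0=1$ near zero, and a function $\varrho_+\ge0$ that is positive on $[-1,1]$. Since $|D(\mu)|\ge|\mu-\lambda|/2$, summing (K2) over $k$ and applying H\"older's inequality gives
\begin{equation}\label{basic}
\Lambda^{-1}(x,x)\prec N,\qquad \|Y\|_*\le\|\Lambda^{-1/2}\|^2_{L^2\to L^4}\|Y\|\prec N^{1/2}\lambda^{-1/4}\|Y\|\quad(Y\in L^2).
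\end{equation}

A \emph{symbol} is a smooth even function $a$, supported in $|\mu|\le T^C\lambda$, with $|a^{(k)}|\prec(L/\lambda)^k$ for all $k$. A \emph{shell function} is a function $f$ supported in $[0,R^2\lambda]$ and smooth there, with $|f^{(k)}(\mu)|\prec\gamma^{-k}(1+|\mu-\lambda|)^{-1}$. In both definitions the power of $T$ is independent of $k$. The Euclidean kernel and convolution are
\[
\check f(r)=\tau_d\int_0^\infty f(\mu)\cJ(\mu r)\mu^{d-1}d\mu,\qquad (a\star f)(|\xi|)=(2\pi)^{-d}\int_{\mathbb R^d} a(|\xi-\xi'|)f(|\xi'|)d\xi' .
\]

\begin{lem}\label{flat}
Let $a$ be a symbol and $f$ a shell function. Then
\[
a(P)(x,x')=\check a(r)+O_\prec(\lambda^{d-1/2}),\qquad f(P)(x,x')=\check f(r)+O_\prec(N\lambda^{-1/2}).
\]
Moreover $\sup_x\int|a(P)(x,x')|dx'\prec1$, the function $N^{-1}a\star f$ is a symbol, and
\[
\|a(P)\circ f(P)-(a\star f)(P)\|\prec N\lambda^{-1/2}.
\]
\end{lem}

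\begin{proof}
Extend $f$ evenly and write $(f*\varrho_0)(P)=\int f(\mu)\varrho_0(P-\mu)d\mu$. By (K3), the kernel of $\varrho_0(P-\mu)$ is $\tau_d\mu^{d-1}\cJ(\mu r)+O(\mu^{d-3/2})$ for $\mu\ge1$. The range $\mu\le1$ contributes $O(\|f\|_\infty)$. All higher moments of $\varrho_0$ vanish, so $f-f*\varrho_0$ is $O(\lambda^{-\infty})$ and rapidly decaying, except within distance $\gamma$ of $0$ and $R^2\lambda$. There it is $\prec1/\lambda$, which contributes $\prec N/\lambda$ by (K2). This proves the formula for $f$. The proof for $a$ is the same, with no endpoints.

By finite propagation speed, $a(P)(x,x')$ and $\check a(r)$ are $O(\lambda^{-\infty})$ outside the ball $r\le L^2/\lambda$, whose volume is $\prec\lambda^{-d}$. Inside it $|\check a|\prec\lambda^d$ and $|\check f|\prec N$. Differentiating under the integral shows that $N^{-1}a\star f$ is a symbol, and the Euclidean kernel of $a\star f$ is $\check a\check f$. Schur's test gives the remaining claims.
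\end{proof}

\begin{lem}\label{HS}
Let $Y$ be real with frequencies at least $\mu$, and let $1\le\Omega\le\mu\le\lambda/2$. Then
\[
\|\Pi_\Omega Y\Pi_\Omega\|_{H.S}^2\lesssim\Omega^4\mu^{-c}N\|Y\|^2 .
\]
If $Y$ has frequencies at least $\lambda^{1/2}$, then $\|\Lambda^{-1/2}Y\Lambda^{-1/2}\|_{H.S}^2\le\lambda^{-c}N\|Y\|^2$.
\end{lem}

\begin{proof}
Dominate $\Pi_\Omega$ by a multiple of the sum of $O(\Omega)$ operators $\varrho_+(P-k)$. It suffices to bound $\ip{Y}{(\varrho_+(P-k)\circ\varrho_+(P-l))Y}$. The kernel is $O(Nr^{1-d})$, so a smooth cutoff to $r\lesssim s$ has operator norm $O(Ns)$. For $r\ge s$, (K3) shows that the kernel is a constant of order $N$ times
\[
r^{1-d}\big[\Theta^2\cos((k-l)r)+\Theta^2\cos((k+l)r-(d-1)\pi/2)+O(1/\lambda s)\big].
\]
In the first term write $Y=\Delta\Delta^{-1}Y$ and integrate by parts. This gives $O(\Omega^2s^{-C}\mu^{-2})\|Y\|^2$. In the second term the mixed Hessian of the phase $r$ has rank $d-1\ge1$. H\"ormander's $L^2$ estimate for oscillatory integrals \cite[Theorem 2.1.1]{sogge}, applied in one pair of variables on small rescaled balls, gives operator norm $O(s^{-C}\lambda^{-1/2})$. Choosing $s$ to be a small negative power of $\mu$ proves the first claim.

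For the second claim split $\Lambda^{-1}$ into $\Lambda^{-1}\Pi_\Omega\le\Pi_\Omega$ and a positive part of norm at most $2/\Omega$. Then
\[
\Tr(Y\Lambda^{-1}Y\Lambda^{-1})\le\|\Pi_\Omega Y\Pi_\Omega\|_{H.S}^2+4\Omega^{-1}\Tr(Y^2\Lambda^{-1}).
\]
Use \eqref{basic} and take $\Omega$ to be a small power of $\lambda$.
\end{proof}

\section{Building the matrix model}

Put $H_0=H^\circ+\chi(4LP/\lambda)H^g$, $H_1=H^\circ+\chi(P/R\lambda)H^g$ and $H_m=H_1-H_0$. Define
\[
V=-\frac{\Delta H_m}{4\lambda},\qquad \omega=\frac{1}{8\lambda}\int\E|\nabla H_m|^2dx,\qquad U=-\frac{\Delta H_0}{4\lambda}+\frac{|\nabla H_1|^2}{8\lambda}-\omega .
\]
If $\Delta_1$ is the Witten Laplacian with the smooth weight $H_1$, then
\begin{equation}\label{conj}
\frac1{2\lambda}e^{-H_1/2}(-\Delta_1-\lambda^2)e^{H_1/2}=\frac{P^2-\lambda^2}{2\lambda}+\omega+V+U .
\end{equation}
We have $\omega\lessapprox R$. The field $V$ is centered Gaussian with covariance $\cv(P)$, where
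\[
\cv(\mu)=\frac{\vartheta^2\gamma}{16N}\Big(\frac\mu\lambda\Big)^{3-d+\beta}\big(\chi(\mu/R\lambda)-\chi(4L\mu/\lambda)\big)^2 .
\]
Thus $N\cv$ is a symbol. Let $\mathcal V$ be the real span of the $e_j$ with $\cv(\mu_j)>0$. Our matrix model and its resolvent on $\cH$ are
\[
S=S(V)=\Pi(D+\omega+V)\Pi,\qquad G_\delta=(S-i\delta)^{-1}.
\]
Let $\theta=(R\lambda)^{-1/2+\beta}$, so that $\lambda\theta^2\lessapprox1/R$. Since $H\in C^{1/2-\beta}$ almost surely, we have, with random constants,
\begin{equation}\label{holder}
\|\nabla^{k+1}H_1\|_\infty\lesssim\theta(R\lambda)^{k+1},\qquad\|\Delta^{-k}(H-H_1)\|_\infty\lesssim\theta(R\lambda)^{-2k}\qquad(k\ge0),
\end{equation}
and also $\|\nabla H_0\|_\infty\lessapprox(\lambda/L)^{1/2}$.

We need the matrix Gaussian inequality \cite{tropp}. For symmetric $n\times n$ matrices $B_i$,
\begin{equation}\label{nck}
\mathbb P\Big(\Big\|\sum g_iB_i\Big\|\ge t\Big\|\sum B_i^2\Big\|^{1/2}\Big)\le2ne^{-t^2/2}.
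\end{equation}

\begin{lem}\label{norms}
With high probability $\|\omega+V\|_*\le1/4$. Almost surely $L\|U\|_*\lessapprox1/R$.
\end{lem}

\begin{proof}
Let $Y$ be the integral of a kernel $k_z(x)$ against white noise in $z$, where $|k_z(x)|\lesssim s\mu^{d/2}(1+\mu d(x,z))^{-d-2}$. We claim that, with high probability and in every moment,
\begin{equation}\label{piece}
\|Y\|_*\lessapprox s\,(L\min(\mu,\lambda))^{-1/2}.
\end{equation}
Write $k_z=\tilde k_zq_z$ with $q_z=(1+\mu d(\cdot,z))^{-1}$. Then $\int\tilde k_z(x)^2dz\lesssim s^2$. By (K2), $\|q_zE_k\|^2\lesssim1/\min(\mu,\lambda)$ for $\lambda/2\le k\le2\lambda$. At all other frequencies $\Lambda\gtrsim\lambda$. Hence $\|q_z\Lambda^{-1}q_z\|\lessapprox1/\min(\mu,\lambda)$. The variance matrix in \eqref{nck} is $\Lambda^{-1/2}\int k_z\Lambda^{-1}k_z\,dz\,\Lambda^{-1/2}$, and \eqref{piece} follows.

By (K1), the dyadic piece of $\Delta H^g/\lambda$ at frequency $\mu$ has this form with $s\lessapprox\mu^{3/2}/\lambda$. Summing the pieces gives $\|V\|_*\lessapprox R^{3/2}L^{-1/2}=R^{-1/2}$ and $L\|\Delta H_0/\lambda\|_*\lessapprox L^{-1/2}$. The terms of $|\nabla H_1|^2/\lambda$ that contain $H_0$ are $\lessapprox(R/L)^{1/2}$ in sup norm, and $L\|\cdot\|_*\le\|\cdot\|_\infty$.

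It remains to treat $|\nabla H_m|^2$. By the Maurey--Pisier inequality \cite{pisier}, each moment of $\||\nabla H_m|^2-\E|\nabla H_m|^2\|_*$ is at most that of $\pi\|\nabla H_m\cdot\nabla\tilde H_m\|_*$, where $\tilde H_m$ is an independent copy. Conditionally on $H_m$, \eqref{piece} bounds the latter by $T^C\|\nabla H_m\|_\infty$, whose moments are $\prec\lambda^{1/2}$.

Finally $\E|\nabla H_m|^2=\frac12\Delta q-\E H_m\Delta H_m$, where $q=\E H_m^2$. By Lemma \ref{flat}, the second term is constant up to $O_\prec(\lambda^{1/2})$, and $q$ is constant up to $O_\prec(\lambda^{-3/2})$. Interpolating with $\|q\|_{C^{12}}\lesssim(R\lambda)^{12}$ gives $|\Delta q|\prec\lambda^{3/4}$. After division by $\lambda$ these errors are negligible.
\end{proof}

\begin{lem}\label{res}
If $V$ is any real function with $\|\omega+V\|_*\le1/2$, then for $u\in\cH$ and $0<\delta\le1$,
\[
\|\Lambda^{1/2}u\|\le5L^{-1/2}\|(S-iL)u\|,\qquad\|\Lambda^{1/2}G_\delta\|\lesssim\sqrt L/\delta,\qquad\|\Lambda^{1/2}G_\delta\Lambda^{1/2}\|\lesssim L/\delta .
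\]
\end{lem}

\begin{proof}
Since $|D-iL|\ge\Lambda/\sqrt2$, a Neumann series gives $\|\Lambda^{1/2}G_L\Lambda^{1/2}\|\le5$. The first bound follows. The others follow from $G_\delta=G_L+i(\delta-L)G_LG_\delta$.
\end{proof}

We call a real unit vector $u\in\cH$ an \emph{almost null vector} if $\|Su\|\le\epsilon$. Under the hypothesis of Lemma \ref{res}, it satisfies
\begin{equation}\label{null}
\|\Lambda^{1/2}u\|\le10\sqrt L,\qquad\|u\|_\infty\prec\sqrt N .
\end{equation}

\begin{prop}\label{reduce}
Almost surely the following holds for large $\lambda$. For every quasimode $f$ of energy $\nu\in(\lambda^2-1,\lambda^2]$, there is an almost null vector $u$ with $\|u-e^{-H/2}f\|\le1/T$.
\end{prop}

\begin{proof}
Write $Q_a(f,g)=\int a(\nabla f\cdot\nabla g-\lambda^2fg)dx$. Put $a_1=e^{-H_1}$ and $b=e^{-H}-a_1$, so that $b=-a_1(H-H_1)+O(\theta^2)=O(\theta)$. By \eqref{quasi},
\begin{equation}\label{weak}
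Q_{a_1}(f,g)=-Q_b(f,g)+O(\lambda^{1/2}\|g\|).
\end{equation}
Split $f=f_0+f_1$, where $f_0$ lies in the spectral subspace $\mathcal L$ on which $-\Delta_1\le2\lambda^2$, and $f_1$ lies in its complement. Taking $g=f_1$ in \eqref{weak} gives $\|\nabla f_1\|+\lambda\|f_1\|\lesssim\theta\lambda$.

Let $n_k=\lambda^k+\theta(R\lambda)^k$. Then $n_kn_l\lesssim n_{k+l}$ and $\|a_1\|_{C^k}\lesssim n_k$. For $g\in\mathcal L$ we have $\Delta g=\Delta_1g+\nabla H_1\cdot\nabla g$ and $\Delta_1g\in\mathcal L$. Induction on $k$ with \eqref{holder} therefore gives $\|g\|_{W^{k+1,2}}\lesssim\lambda n_k\|g\|$. For a unit vector $g\in\mathcal L$, write $H-H_1=\Delta^k\Delta^{-k}(H-H_1)$ and integrate by parts. With $k$ large we get
\[
|Q_b(f_0,g)|\lesssim\theta^2\lambda^2+\theta(R\lambda)^{-2k}\lambda^2n_{2k}\lesssim\theta^2\lambda^2 .
\]
Also $|Q_b(f_1,g)|\lesssim\theta^2\lambda^2$. Thus \eqref{weak} gives $\lambda^{-1}\|(\Delta_1+\lambda^2)f_0\|\lessapprox1/R$.

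The function $u_0=e^{-H_1/2}f_0$ is within $O(\theta)$ of $e^{-H/2}f$. Its Sobolev norms of order $k$ are $\lesssim(R\lambda)^k$, so $u_1=\Pi u_0$ differs from it by $O(\lambda^{-\infty})$. By \eqref{conj}, $\|(S+\Pi U)u_1\|\lessapprox1/R$. Lemma \ref{res}, applied to $V+U$, gives $\|\Lambda^{1/2}u_1\|\lesssim\sqrt L$. Therefore
\[
\|1_{|S|>\epsilon}u_1\|\le\sqrt2\,\|G_\epsilon Su_1\|\lessapprox\frac1{\epsilon R}+\frac{L\|U\|_*}{\epsilon}\lessapprox T^{-2}.
\]
Take $u$ to be the normalization of $1_{|S|\le\epsilon}u_1$.
\end{proof}

\section{Approximation of the resolvent}

For $\im z>0$, let $m^z(\mu)=(D(\mu)-z)^{-1}1_{[0,R^2\lambda]}(\mu)$. Polar coordinates and the substitution $t=D(\mu)/\lambda$ give
\[
(\cv\star m^z)(\lambda)=\int\frac{k(t)\,dt}{t-z/\lambda},\qquad k(t)=(2\pi)^{-d}\lambda\mu^{d-2}\int_{S^{d-1}}\cv(|\mu\xi-\lambda\xi_0|)d\xi ,
\]
where $\xi_0$ is a unit vector. The size of $k$, the length of its support and its derivative near zero are all $\prec1$. Also $k(0)\asymp\gamma$. Put $\Sigma=\int k(t)(t-i0)^{-1}dt$. Then $|\Sigma|\prec1$, $\im\Sigma\asymp\gamma$, and
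\begin{equation}\label{Sigma}
(\cv\star m^z)(\lambda)=\Sigma+O_\prec(\lambda^{-1/2})\qquad\text{for }|z|\prec1 .
\end{equation}
Let $m_\delta$ be $m^z$ with $z=i\delta+\Sigma-\omega$. It is a shell function. Its imaginary part is a Lorentzian profile of width $\asymp\gamma$ and mass $\pi+o(1)$. It is centered at the point $\lambda_0$ where $D(\lambda_0)=\operatorname{Re}\Sigma-\omega$, and $|\lambda_0-\lambda|\prec1$.

\begin{prop}\label{local}
Let $\delta\in\{\eta,\epsilon\}$. For each deterministic operator $B$, with high probability (uniformly in $B$),
\[
|\Tr B(G_\delta-m_\delta(P))|\prec\lambda^{-1/4}\|\Lambda^{-1/2}B\Lambda^{-1/2}\|_{tr}.
\]
The trace norm on the right is $\prec N\|B\|$.
\end{prop}

\begin{proof}
The last sentence follows from \eqref{basic}. Write $G=G_\delta$ and $m=m_\delta$, and normalize the trace norm to one. A vector $Y\in\mathcal V$ of Cameron--Martin norm one has $\|Y\|\prec N^{-1/2}$, so $\|Y\|_*\prec\lambda^{-1/4}$ by \eqref{basic}. By Lemma \ref{res}, $\Tr BG$ has Lipschitz constant $\prec\lambda^{-1/4}$ on the convex set $\|\omega+V\|_*\le1/4$. It is bounded by $\lambda^C$ everywhere. Gaussian concentration gives $|\Tr B(G-\E G)|\prec\lambda^{-1/4}$ with high probability. Using operators of rank one and a polynomially fine net in $M\times M$, we also get $\sup_{x,x'}|(G-\E G)(x,x')|\prec N\lambda^{-1/4}$.

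It remains to compute $\E G$. For deterministic $B$, let $\mathcal E(B)=\E[\Pi VBV\Pi]=\Pi(\cv(P)\circ B)\Pi$. By Lemma \ref{flat} and \eqref{basic},
\begin{equation}\label{Ebound}
\|\mathcal E(B)\|\prec N^{-1}\sup|B(x,x')|\prec\|\Lambda^{1/2}B\Lambda^{1/2}\| .
\end{equation}
For a matrix $Z$ with $\im Z\ge\delta$ and $\|Z\|\prec1$, put $\mathsf R(Z)=(D+\omega-Z)^{-1}$. Then $\Lambda\mathsf R(Z)$ and $\mathsf R(Z)\Lambda$ have norm $\prec1$, and hence so does $\Lambda^{1/2}\mathsf R(Z)\Lambda^{1/2}$. Consider
\[
Z=i\delta+\mathcal E(\E G),\qquad Z'=i\delta+\mathcal E(m(P)).
\]
Gaussian integration by parts gives $\E[\Pi VG]=-\E[\mathcal E(G)G]$. Equivalently,
\[
\E G-\mathsf R(Z)=\mathsf R(Z)\,\E[\mathcal E(G-\E G)G].
\]
Next, $\cv\star m$ is a symbol, so it has Lipschitz constant $\prec1/\lambda$. Lemma \ref{flat} and \eqref{Sigma} then give $\|\mathcal E(m(P))-\Sigma\|_*\prec\lambda^{-1/2}$. These two facts imply
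\begin{equation}\label{two}
\|\Lambda^{1/2}(\E G-\mathsf R(Z))\Lambda^{1/2}\|+\|\Lambda^{1/2}(m(P)-\mathsf R(Z'))\Lambda^{1/2}\|\prec\lambda^{-1/4}.
\end{equation}
By \eqref{Ebound}, both $Z$ and $Z'$ solve $Z=i\delta+\mathcal E(\mathsf R(Z))$ up to an error of norm $\prec\lambda^{-1/4}$. In particular $\mathcal E(\im\mathsf R(Z))\le\im Z-\delta/2\le(1-T^{-C})\im Z$, and likewise for $Z'$.

Let $q=\|(\im Z)^{-1/2}(Z-Z')(\im Z')^{-1/2}\|$. We have $\mathsf R(Z)-\mathsf R(Z')=\mathsf R(Z)(Z-Z')\mathsf R(Z')$ and $\im\mathsf R=\mathsf R(\im Z)\mathsf R^*=\mathsf R^*(\im Z)\mathsf R$. By Cauchy--Schwarz,
\[
|\ip{a}{\mathcal E(\mathsf R(Z)-\mathsf R(Z'))b}|\le q\,\ip{a}{\mathcal E(\im\mathsf R(Z))a}^{1/2}\ip{b}{\mathcal E(\im\mathsf R(Z'))b}^{1/2}.
\]
Hence $q\le(1-T^{-C})q+O_\prec(\lambda^{-1/4})$. So $\|Z-Z'\|\prec\lambda^{-1/4}$, and \eqref{two} finishes the proof.
\end{proof}

Put $j(\mu)=\chi((\mu-\lambda_0)/\gamma)$. Let $\mathcal G$ be the set of $V\in\mathcal V$ such that $\|\omega+V\|_*\le1/4$ and
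\begin{equation}\label{good}
\sup_{x,x'}\big|\big[j(P)^{k}(G_\delta-m_\delta(P))j(P)^{l}\big](x,x')\big|\le N\lambda^{-1/5}\qquad(k,l\in\{0,1\},\ \delta\in\{\eta,\epsilon\}).
\end{equation}
By Proposition \ref{local} and a net argument, $V\in\mathcal G$ with high probability.

\section{Perturbing the potential by a random wave}

\subsection{An abstract bound for a fixed function}

Let $y$ be the centered real Gaussian field with covariance $J=j(P)/(\gamma N)$. Then $\|J\|\le1/N$. Since $j=j*\varrho_0+O(\lambda^{-\infty})$, (K3) gives
\begin{equation}\label{J}
|J(x,x')|\lesssim(1+\lambda r)^{-(d-1)/2}.
\end{equation}
Put $F(\mu)=\chi(\mu/\gamma\lambda)-\chi(L\mu/\lambda)$. By (K1), the kernel of $F(P)$ has bounded integrals in each variable. To a real function $\phi$ we attach the random direction
\[
Y=F(P)(\phi y)\in\mathcal V .
\]
The next statement allows a general Gaussian law for $V$, because we will apply it to conditional laws.

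\begin{prop}\label{key}
There is $A_0=A_0(d)$ with the following property. Let $\pi$ be a Gaussian measure on $\mathcal V$ with arbitrary mean and with inverse covariance $\mathcal I=\cv(P)^{-1}+\mathcal I_1$, where $\mathcal I_1\ge0$. Let $\|\phi\|\le1$ and $0<s\le1$. Suppose that
\begin{enumerate}
\item $\E\ip{Y}{\mathcal I_1Y}\le\eta N$,
\item $s^2N\ge\lambda^{1/3}$,
\item either $s\|\phi\|_\infty\le T^{-3}$ or $s\|\phi\|_{2d}\le T^{-A_0}$.
\end{enumerate}
Then, for $\lambda$ large independently of $\pi$, $\phi$ and $s$,
\[
\pi\big(V\in\mathcal G:\ \|G_\eta\phi\|\ge\eta^{-2/3}\big)\le6e^{-\eta s^2N}.
\]
\end{prop}

We will use this through the following inequality, valid for every almost null vector $u$:
\begin{equation}\label{orth}
|\ip u\phi|=|\ip{(S+i\eta)u}{G_\eta\phi}|\le2\eta\|G_\eta\phi\| .
\end{equation}

\begin{proof}
Write $y=J^{1/2}\xi$ and $Y=\Phi\xi$, where $\xi$ is a standard Gaussian vector of $\cH$, independent of $V\sim\pi$. Put $V'=V+sY$. Let $G$ and $G'$ be the resolvents at $i\eta$ for $V$ and $V'$. Define
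\[
\mathcal F=\Phi^*\mathcal I\Phi,\qquad\mathcal A=(1+s^2\mathcal F)^{-1}\mathcal F,\qquad\sigma=\frac{(F\star(m_\eta j))(\lambda)}{\gamma N}.
\]
On the support of $j$ we have $\im m_\eta\asymp|m_\eta|\asymp1/\gamma$. Since $F\ge0$, it follows that $\im\sigma\asymp|\sigma|\asymp1/\gamma$.

\emph{Step 1: two traces.} The function $F^2/(N\cv)$ is a symbol, and $F^2/\cv\lessapprox N\lambda/(1+\mu)$. The average of this bound over any sphere of radius $\asymp\lambda$ is $\lessapprox N$. By Lemma \ref{flat},
\[
\Tr\Phi^*\cv(P)^{-1}\Phi=\ip{\phi}{((F^2/\cv)(P)\circ J)\phi}\lessapprox N .
\]
With condition 1 this gives $\Tr\mathcal F\lessapprox N$. For $V\in\mathcal G$ and $B=J^{1/2}(\im G)J^{1/2}$, we claim that
\begin{equation}\label{BF}
\Tr B\mathcal F\lessapprox1 .
\end{equation}
The part containing $\mathcal I_1$ is at most one, because $\|B\|\le1/(\eta N)$. The other part is $\ip{\phi}{((F^2/\cv)(P)\circ J(\im G)J)\phi}$. By \eqref{good}, replacing $G$ by $m_\eta(P)$ changes it negligibly. After this replacement $\|B\|\le1/N$, and the previous bound applies.

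\emph{Step 2: conditioning on $V'$.} Given $V'$, the vector $\xi$ is Gaussian with covariance $(1+s^2\mathcal F)^{-1}$ and mean $s(1+s^2\mathcal F)^{-1}\Phi^*\mathcal I(V'-\E_\pi V)$. Therefore
\[
\zeta:=s^{-1}\E[y\mid V']=\zeta_0+sJ^{1/2}\mathcal A\xi,
\]
where $\zeta_0$ depends only on $V$. The vector $\zeta$ is centered Gaussian with covariance $J^{1/2}\mathcal AJ^{1/2}$. This covariance has trace $\lessapprox1$ and norm at most $1/(s^2N)$. Put
\[
b=\zeta+\bar\sigma\phi,\qquad I=\ip{b}{(\im G')b}=\eta\|G'b\|^2 .
\]
Both are functions of $V'$. Given $V'$, the variable $\im\ip{y-s\zeta}{G'b}$ is centered Gaussian with variance at most $I/(\eta N)$. Consequently, outside a set $\mathcal X$ of pairs $(V,\xi)$ of probability at most $3e^{-\eta s^2N}$,
\begin{equation}\label{back}
\|\zeta\|\lessapprox1,\qquad|\im\ip{y-s\zeta}{G'b}|\le2s\sqrt I .
\end{equation}

\emph{Step 3: conditioning on $V$.} Fix $V\in\mathcal G$. We show that the following hold together with probability at least $1/2$ in $\xi$:
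\begin{enumerate}
\item[(a)] $s\|Y\|_\infty\le\eta^2$ or $sL\|Y\|_*\le\eta^2$;
\item[(b)] $\|\Lambda^{-1/2}(Y\,Gy-\sigma\phi)\|$ is negligible;
\item[(c)] $\|\zeta-\zeta_0\|\lessapprox1$ and $|\ip{y}{G(\zeta_0+\bar\sigma\phi)}|\le10(1+\|\zeta_0\|)/(\eta\sqrt N)$;
\item[(d)] $|\ip{\xi}{B\mathcal A\xi}|\lessapprox1$.
\end{enumerate}

For (a), note that $\|Y\|_\infty\lessapprox\|\phi\|_\infty$ with high probability. This settles the first case of condition 3. In the second case, \eqref{J} and (K1) bound the covariance of $Y$ by $\tilde\phi(x)\tilde\phi(x')(\lambda r)^{-(d-1)/2}$, up to a constant, where
\[
\tilde\phi(x)=\int|F(P)(x,z)|(1+\lambda d(x,z))^{d}|\phi(z)|dz,\qquad\|\tilde\phi\|_{2d}\prec\|\phi\|_{2d}.
\]
The operator $\Lambda^{-1}$ is dominated by a multiple of $\sum_{1\le k\le2R^2\lambda}(1+|k-\lambda|)^{-1}\varrho_+(P-k)$, whose kernel is $\prec(\lambda/r)^{(d-1)/2}$. The Hardy--Littlewood--Sobolev and H\"older inequalities give, for $\|f\|\le1$,
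\[
\E\|\Lambda^{-1/2}Yf\|^2\prec\iint\frac{|f\tilde\phi|(x)\,|f\tilde\phi|(x')}{r^{d-1}}dx\,dx'\lesssim\|f\tilde\phi\|^2_{2d/(d+1)}\prec\|\phi\|_{2d}^2 .
\]
By \eqref{nck}, $\|Y\|_*\prec\|\phi\|_{2d}$ with high probability. So (a) holds if $A_0$ is large.

For (b), the mean of the product $Y\,Gy$ is $(F(P)\circ GJ)\phi$. By \eqref{good} and Lemma \ref{flat}, it is negligibly close to $a(P)\phi$, where $a=F\star(m_\eta j)/(\gamma N)$. This is a symbol with $a(\lambda)=\sigma$, so $\|\Lambda^{-1/2}(a(P)-\sigma)\|\prec\lambda^{-1/2}$. By Wick's formula, the total variance of $\Lambda^{-1/2}(Y\,Gy)$ is at most
\[
2\E\|\Lambda^{-1/2}YGJ^{1/2}\|_{H.S}^2\prec N^{-1}\E\|\Lambda^{-1/2}Y\Lambda^{-1/2}\|_{H.S}^2 .
\]
This is negligible by Lemma \ref{HS}, since $\E\|Y\|^2\lesssim1$.

Part (c) is Chebyshev's inequality, using $s^2\mathcal A^2\le\mathcal F$ and $\|J\|\le1/N$. In (d), the mean lies between zero and $\Tr B\mathcal F$, and the variance is at most $2\|B\|^2s^{-2}\Tr\mathcal F\le1$. So (d) follows from \eqref{BF}.

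\emph{Step 4: comparison.} Suppose that (a)--(d) and \eqref{back} all hold. By (a), Lemma \ref{res} applies to $V'$, and $\|G-G'\|\lesssim1$. The resolvent identity gives
\[
\ip{y}{G'b}=\ip{y}{Gb}-s\ip{\overline{Y\,Gy}}{G'b}.
\]
Using (b) and $\|\Lambda^{1/2}G'b\|\prec1$, we rewrite this as
\[
s\ip{b}{G'b}=\ip{y}{Gb}-\ip{y-s\zeta}{G'b}+O(s).
\]
By (c), (d) and condition 2, $|\im\ip y{Gb}|\lessapprox s$. Taking imaginary parts gives $I\le2\sqrt I+\gamma^C$, so $I\lessapprox1$. The matrix $\im G'$ is real and positive, and $\zeta$ is real. Hence $I\ge(\im\sigma)^2\eta\|G'\phi\|^2$. It follows that $\|G\phi\|\lessapprox\eta^{-1/2}$, and so $\|G\phi\|<\eta^{-2/3}$.

Thus, if $V\in\mathcal G$ and $\|G\phi\|\ge\eta^{-2/3}$, then $(V,\xi)\in\mathcal X$ with probability at least $1/2$ in $\xi$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Quasimodes do not concentrate}

\begin{prop}\label{deloc}
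Almost surely, for large $\lambda$, every quasimode $f$ of energy in $(\lambda^2-1,\lambda^2]$ and every measurable $E\subset M$ satisfy
\[
\|1_Ee^{-H/2}f\|\lessapprox|E|^c+\lambda^{-\kappa_0/7}.
\]
\end{prop}

\begin{proof}
For dyadic $h\prec\sqrt N$, let $\mathcal K_h$ be the set of real $\phi$ with $\|\phi\|\le1$, $\|\phi\|_1\le1/h$ and $\|\phi\|_\infty\le2h$. Such functions satisfy $\|\phi\|_{2d}\le(2h)^{1-1/d}$.

The vector $\Lambda^{-1/2}\phi$ is an average of the vectors $\pm h^{-1}\Lambda^{-1/2}(\cdot,x)$, which have norm $\prec\sqrt N/h$. By random sampling (Maurey's argument), it is within $1/(4L)$ of an average of $O_\prec(N/h^2)$ of them, with $x$ in a fixed grid of polynomial size. So $\mathcal K_h$ contains a $1/L$-net for the seminorm $\|\Lambda^{-1/2}\cdot\|$ with at most $\exp(T^CN/h^2)$ elements.

Apply Proposition \ref{key} to each element, with $\pi$ the law of $V$ and $s=T^{-A_0}(2h)^{1/d-1}$. Condition 2 holds because $N^{1/d}\ge\lambda^{1/2}$. Each failure probability is at most $6\exp(-T^{-C}h^{2/d}N/h^2)$. The factor $h^{2/d}$ beats the size of the net once $h\ge T^{A_1}$, for a suitable $A_1=A_1(d)$. So with high probability $\|G_\eta\phi\|<\eta^{-2/3}$ on all these nets.

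If $u$ is an almost null vector, then $u_h=u1_{h\le|u|<2h}$ belongs to $\mathcal K_h$. By \eqref{null} and \eqref{orth},
\[
\|u_h\|^2=\ip u{u_h}\le2\eta^{1/3}+10L^{-1/2}.
\]
Sum over the $O(\log\lambda)$ values of $h\ge T^{A_1}$ and use Proposition \ref{reduce}. We obtain
\[
\|1_Ee^{-H/2}f\|\le2T^{A_1}|E|^{1/2}+T^{-1/7}.
\]
This holds simultaneously for the finitely many values $\kappa=2^{-i}\kappa_0\ge A\beta$. Choose the largest one with $T^{A_1}\le|E|^{-1/4}$. If there is none, then $|E|\ge\gamma^{-8AA_1}$ and the claim is trivial.
\end{proof}

\section{The Stein identity}

From now on $\kappa=\kappa_0$. Partition $M$ into cells of diameter at most $\ell=\lambda^{-1/(20d)}$ and volume $\asymp\ell^d$. We write $[q]$ for the function equal on each cell to the average of $q$ over that cell. Put $\mu_*=\ell^{-1/(d+2)}$. Fix $\Omega=\lambda^c\le\mu_*$ so small that the factor $\Omega^4\mu_*^{-c}$ of Lemma \ref{HS} is negligible. On $\cH$ define
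\[
\Gamma=\epsilon\big(\Pi_\Omega+\sqrt\Omega\,(1-\Pi_\Omega)\big),\qquad G_\Gamma=(S-i\Gamma)^{-1},\qquad N_0=\pi\tau_dN .
\]
Given $V$, let $w$ be the centered real Gaussian vector with
\[
\Cov w=N_0^{-1}\im G_\Gamma=N_0^{-1}(S\Gamma^{-1}S+\Gamma)^{-1}.
\]
Since $\|\Gamma-\epsilon\|_*\lesssim\Omega^{-1/2}$, Lemma \ref{res} shows that for $V\in\mathcal G$,
\begin{equation}\label{GG}
\|\Lambda^{1/2}(G_\Gamma-G_\epsilon)\Lambda^{1/2}\|\ \text{ is negligible.}
\end{equation}
Together with \eqref{good} and Lemma \ref{flat}, this gives
\begin{equation}\label{cov}
G_\Gamma(x,x')=\check m_\epsilon(r)+O(N\lambda^{-c}),\qquad \E_w\,w(x)w(x')=\cJ(\lambda r)+o(1)\ \text{ for }r\lesssim1/\lambda .
\end{equation}

Let $c_0>0$ be such that $\E Z\tanh Z\ge2c_0$ for every Gaussian $Z$ with variance in $[1/2,2]$. Call $v\in\cH$ \emph{regular} if
\[
\|v\|\le3,\qquad\|\Lambda^{1/2}v\|\le\Omega,\qquad[v\tanh v]\ge c_0 .
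\]
A \emph{test map} is a measurable map $\psi$ that assigns to each $v\in\cH$ a real function $\psi(v)$ on $M$, bounded by one. For regular $v$ we define
\[
\phi_0(v)=\psi(v)-\frac{[v\psi(v)]}{[v\tanh v]}\tanh v,\qquad\phi(v)=c_1\chi(P/2\lambda)\phi_0(v).
\]
Then $[v\phi_0]=0$. Since $|v|\le v\tanh v+1$, we have $|\phi_0|\le2+1/c_0$. We fix the constant $c_1>0$ so that $\|\phi\|_\infty\le1$.

The next lemma says that the direction attached to $\phi(v)$ does not disturb $v$.

\begin{lem}\label{quiet}
If $v$ is regular and $Y=F(P)(\phi(v)y)$, then $N_0\E\|\Gamma^{-1/2}(Yv)\|^2\le\eta N$.
\end{lem}

\begin{proof}
Write $Y=\phi y-Y'$. The derivatives of order $k$ of $\phi y$ have size $\lambda^k$, so the part of $Y'$ above frequency $\gamma\lambda$ is $O(\lambda^{-\infty})$. The rest is $\chi(LP/\lambda)(\phi y)$. By (K1) and \eqref{J}, its pointwise variance is $O(L^{-1/2})$. Thus $\E\|Y'v\|^2\lesssim L^{-1/2}$. Since $J\le\Pi_\Omega/N$, we get
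\begin{equation}\label{three}
\epsilon\,\E\|\Gamma^{-1/2}(Yv)\|^2\lesssim L^{-1/2}+\Omega^{-1/2}+N^{-1}\|\Pi_\Omega\,v\phi\,\Pi_\Omega\|_{H.S}^2 .
\end{equation}
Let $a$ be a unit vector with frequencies below $\mu_*$. Then $\|a\|_{C^1}\lesssim\mu_*^{1+d/2}=\ell^{-1/2}$. As $[v\phi_0]=0$, we have $|\ip{av}{\phi_0}|\lesssim\ell^{1/2}$. By (K1), the commutator of $a$ with $\chi(P/2\lambda)$ has norm $O(\|a\|_{C^1}/\lambda)$. Also $\|v-\chi(P/2\lambda)v\|\lesssim\Omega\lambda^{-1/2}$. Hence $|\ip{a}{v\phi}|\lesssim\ell^{1/2}$.

So the frequencies of $v\phi$ below $\mu_*$ contribute $O(\Omega\ell)$ to the last term of \eqref{three}. The other frequencies contribute a negligible amount by Lemma \ref{HS}. The right side of \eqref{three} is therefore $O(T^{-20})$, which is $o(\eta\epsilon)$.
\end{proof}

\begin{lem}\label{det}
Let $\mathcal D(V)=|\det(S(V)-i\Gamma)|$. If $V\in\mathcal G$, $Y\in\mathcal V$ and $\|Y\|\prec1$, then $\mathcal D(V+Y)\ge e^{-N\lambda^{-c}}\mathcal D(V)$.
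\end{lem}

\begin{proof}
The ratio of the two determinants is $\prod|1+z_i|$, where the $z_i$ are the eigenvalues of $G_\Gamma Y$ on $\cH$. Since $\int Y=0$, \eqref{cov} gives $|\sum z_i|\le N\lambda^{-c}$. Schur's inequality and Lemma \ref{HS} give $\sum|z_i|^2\le\|\Lambda^{1/2}G_\Gamma Y\Lambda^{-1/2}\|_{H.S}^2\le N\lambda^{-c}$. The inverse of $1+G_\Gamma Y$ is $(S(V+Y)-i\Gamma)^{-1}(S(V)-i\Gamma)$, so $|1+z_i|\ge\lambda^{-C}$. Hence $\log|1+z_i|\ge\operatorname{Re}z_i-O(|z_i|^2\log\lambda)$, and we sum over $i$.
\end{proof}

\begin{prop}\label{stein}
Fix a deterministic family of at most $e^{\sqrt\lambda}$ test maps. With high probability, for every almost null vector $u$ there is a function $t:M\to[0,1]$, constant on cells and independent of the family, such that for all $\psi$ in the family
\[
\big|\E_w\ip{(1-t)u-tw}{\psi(u+w)}\big|\le T^{-1/4}.
\]
\end{prop}

\begin{proof}
Let $\mathbb Q$ be the joint law of $(V,w)$. The density of $w$ at a point $v$ is proportional to
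\[
\mathcal D(V)\exp\Big(-\frac{N_0}2\big(\|\Gamma^{-1/2}S(V)v\|^2+\ip v{\Gamma v}\big)\Big).
\]
The exponent is quadratic in $V$. So $\mathbb Q(dV,dv)=\mathcal D(V)\pi_v(dV)p(v)dv$ for some function $p$. Here $\pi_v$ is Gaussian as in Proposition \ref{key}, with $\ip Y{\mathcal I_1Y}=N_0\|\Gamma^{-1/2}(Yv)\|^2$.

Fix $\psi$. For regular $v$, let $\mathcal Z_v$ be the set of $V\in\mathcal G$ with $\|G_\eta\phi(v)\|\ge\eta^{-2/3}$. For other $v$, let $\mathcal Z_v$ be empty. Put $n=T^{-7}N$. Lemma \ref{quiet} and Proposition \ref{key} with $s=T^{-3}$ give $\pi_v(\mathcal Z_v)\le6e^{-n}$.

We now restore the determinant. Divide $\mathcal Z_v$ into $\lambda^C$ pieces on which $\log\mathcal D$ varies by at most one. Let $\mathcal Z$ be a piece, and let $\mathcal Z^+$ be its enlargement by all $Y$ with $\ip Y{\mathcal IY}\le2n$. Such $Y$ satisfy $\|Y\|\prec1$. The Gaussian isoperimetric inequality gives
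\[
\pi_v(\mathcal Z^+)\ge\min\big(\tfrac12,e^{n}\pi_v(\mathcal Z)\big)\ge e^n\pi_v(\mathcal Z)/12 .
\]
By Lemma \ref{det}, $\int_{\mathcal Z}\mathcal D\,d\pi_v\lesssim e^{-n+N\lambda^{-c}}\int\mathcal D\,d\pi_v$. Summing over the pieces and integrating in $v$, we find $\mathbb Q(V\in\mathcal Z_w)\le e^{-n/2}$. Apply a union bound and Markov's inequality. With high probability in $V$, the set
\[
\mathcal N=\{v:\ V\in\mathcal Z_v\text{ for some }\psi\text{ in the family}\}
\]
satisfies $\mathbb P_w(w\in\mathcal N)\le e^{-n/4}$. Fix such a $V\in\mathcal G$.

Let $u$ be any almost null vector. By \eqref{null}, its squared Cameron--Martin norm for the law of $w$ is $N_0\ip u{(S\Gamma^{-1}S+\Gamma)u}\le3\epsilon N_0=o(n)$. The Cameron--Martin formula and Cauchy--Schwarz give
\begin{equation}\label{shift}
\mathbb P_w(u+w\in\mathcal N)\le e^{-n/10}.
\end{equation}
Put $v=u+w$ and
\[
t=\frac{\E_w[u\tanh v]}{\E_w[v\tanh v]},\qquad\tilde t=\frac{[u\tanh v]}{[v\tanh v]} .
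\]
Both $u\tanh v$ and $w\tanh v$ have nonnegative expectation at every point, so $0\le t\le1$. The two cell averages in $\tilde t$ are $O(\ell^{-d})$-Lipschitz in $w$, and $\|\Cov w\|\le1/(\epsilon N_0)$. So on every cell they are negligibly close to their means, with high probability. By \eqref{cov}, $\E_w[v\tanh v]\ge2c_0$, and $\|w\|$ concentrates near one. Also
\[
\E_w\|\Lambda^{1/2}w\|^2=N_0^{-1}\|\Lambda^{1/2}G_\Gamma\Gamma^{1/2}\|_{H.S}^2\prec N^{-1}\Tr\Gamma\Lambda^{-1}\prec\sqrt\Omega .
\]
Thus, outside an event of negligible probability, $v$ is regular and $\tilde t-t$ is negligible. By \eqref{shift} we may also assume $v\notin\mathcal N$. Then \eqref{orth} gives $|\ip u{\phi(v)}|\le2\eta^{1/3}$. By \eqref{null}, $u-\chi(P/2\lambda)u$ is negligible. Hence
\[
\ip{u-\tilde tv}{\psi(v)}=\ip u{\phi_0(v)}=O(\eta^{1/3}).
\]
Replace $\tilde t$ by $t$ and take expectations. The exceptional event contributes a negligible amount by Cauchy--Schwarz.
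\end{proof}

\section{Asymptotic normality of the eigenfunctions}

In this section $u$ is the almost null vector attached to a quasimode by Proposition \ref{reduce}. All estimates are uniform in the quasimode and hold almost surely for large $\lambda$. Proposition \ref{deloc} gives
\begin{equation}\label{ui}
\|1_Eu\|\lessapprox|E|^c+T^{-1/7}.
\end{equation}
We now fix $\alpha_d$ so close to $1/2$ that $A\beta\le\kappa_0$, and that the finitely many errors of the form $\gamma^CT^{-c}$ below tend to zero.

We first extend the Stein identity to linear maps. For a real operator $B$ with $\|B\|\le1$, consider the test map $v\mapsto T^{-1/8}(Bv)1_{|Bv|\le T^{1/8}}$. The discarded set $E$ has volume at most $T^{-1/4}\|v\|^2$. On it we use \eqref{ui} and $\|1_Ew\|\le|E|^{1/4}\|w\|_4$. If this test map belongs to the family, Proposition \ref{stein} gives
\begin{equation}\label{linear}
\big|\ip{(1-t)u}{Bu}-\Tr(tB\Cov w)\big|\lessapprox T^{-c}.
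\end{equation}

\begin{lem}\label{half}
We have $\|t-\frac12\|+\|(t-\frac12)u\|\to0$.
\end{lem}

\begin{proof}
Let $K=\im m_\epsilon(P)$. Include in the family the maps for $B=1$ and for $B=aKb$, where $a$ and $b$ are constant on cells with values in $[0,1]\cap\lambda^{-1}\mathbb Z$. There are fewer than $e^{\sqrt\lambda}$ of them. By rounding, \eqref{linear} holds for all $a,b$ that are constant on cells with values in $[0,1]$.

Apply Proposition \ref{local} to the $O(\lambda^{1/10})$ operators $1_IK1_{I'}$, where $I$ and $I'$ are cells. Together with \eqref{GG}, it allows us to replace $\Cov w$ by $K/N_0$. So, up to an error $\lessapprox T^{-c}$,
\[
\ip{(1-t)au}{Kbu}\approx N_0^{-1}\iint K(x,x')^2\,t(x)a(x)b(x')\,dx\,dx' .
\]
The choices $(a,b)=(t,1-t)$ and $(a,b)=(1,t(1-t))$ give the same left side, because $K$ is symmetric. Subtracting the right sides and symmetrizing, we get
\begin{equation}\label{dirichlet}
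N_0^{-1}\iint K(x,x')^2\big(t(x)-t(x')\big)^2dx\,dx'\lessapprox T^{-c}.
\end{equation}

We may replace $K$ in \eqref{dirichlet} by $K_1=K\chi((P-\lambda_0)/\sqrt\lambda)$, since $\|K-K_1\|_{H.S}^2/N$ is negligible. The multiplier of $K_1$ is smooth on the scale $\gamma$, and all but $o(1)$ of its mass lies within $\gamma^{3/2}$ of $\lambda_0$. Convolving it with $\varrho_0$ and using (K3), we obtain, for $\lambda^{-1/2}\le r\le\gamma^{-2}$,
\[
K_1(x,x')=\pi\tau_dC_d\sqrt N\,r^{-(d-1)/2}\big[\cos(\lambda_0r-(d-1)\pi/4)+o(1)\big].
\]
So for each $x$, we have $K_1(x,x')^2\ge N_0$ on at least nine tenths of the ball $B(x,\gamma^{-2})$. Two points at distance at most $r_1=\gamma^{-2}/(100d)$ therefore share a set of such $x'$ of volume $\gtrsim\gamma^{-2d}$. The triangle inequality gives $\iint_{r\le r_1}(t(x)-t(x'))^2\lessapprox T^{-c}$.

Cover the connected manifold $M$ by $\gamma^C$ overlapping balls of radius $r_1/2$, and compare their averages along chains. This gives $\|t-t_0\|\lessapprox T^{-c}$, where $t_0=\int t$. Applying \eqref{ui} to the set where $|t-t_0|>\|t-t_0\|^{1/2}$, we get $\|(t-t_0)u\|\lessapprox T^{-c}$. Finally, \eqref{linear} with $B=1$ reads $1-t_0=t_0+o(1)$.
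\end{proof}

We can now state and prove the main result.

\begin{thm}\label{main}
For each $d\ge2$ there is $\alpha_d<1/2$ with the following property. Let $M$ be a smooth closed connected Riemannian manifold of dimension $d$ and volume one. Let $H$ be given by \eqref{H} with $\alpha_d<\alpha<1/2$. Then almost surely, for every sequence of quasimodes $f_n$ with energies $\nu_n\to\infty$:
\begin{enumerate}
\item If $(x,\mathbf e)$ has any fixed absolutely continuous law on $\mathcal O(M)$, then \eqref{berry} holds in finite-dimensional distributions. If the $f_n$ are eigenfunctions, it holds in law in $C^1_{loc}(\mathbb R^d)$.
\item For every classical pseudodifferential operator $B$ of order zero,
\[
\ip{e^{-H/2}f_n}{Be^{-H/2}f_n}\to\bar\sigma_B .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Take $\lambda^2=\lceil\nu_n\rceil$. By Proposition \ref{stein} and Lemma \ref{half}, any deterministic choice of one test map for each $\lambda$ almost surely satisfies
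\begin{equation}\label{final}
\E_w\ip{u-w}{\psi(u+w)}\to0 .
\end{equation}
Fix finitely many points $p_i\in\mathbb Q^d$ and numbers $a_i\in\mathbb Q$. Fix also $s\in\mathbb Q$ and a real function $h$ from a countable dense subset of $C(\mathcal O(M))$. Put
\[
\mathcal Tv(x,\mathbf e)=\sum_ia_iv\big(\exp_x(\mathbf ep_i/\lambda)\big),\qquad\varsigma^2=\sum_{i,k}a_ia_k\cJ(|p_i-p_k|).
\]
By Liouville's theorem, each map $(x,\mathbf e)\mapsto\exp_x(\mathbf ep_i/\lambda)$ sends the measure of $\mathcal O(M)$ to that of $M$. So $\mathcal T$ and $\mathcal T^*$ are uniformly bounded on every $L^p$. The real and imaginary parts of $v\mapsto\mathcal T^*(he^{is\mathcal Tv})$ are therefore bounded multiples of test maps. By \eqref{cov}, $\mathcal Tw$ is Gaussian with variance $\varsigma^2+o(1)$ at every frame. Computing the expectation in \eqref{final} gives
\[
\int_{\mathcal O(M)}h\,(\mathcal Tu-is\varsigma^2)\,e^{is\mathcal Tu}\to0 .
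\]
For $\varphi(s)=\int he^{is\mathcal Tu}$, this is Stein's equation $\varphi'(s)+s\varsigma^2\varphi(s)\to0$. The first two derivatives of $\varphi$ are uniformly bounded, so the convergence is locally uniform in $s\in\mathbb R$. Hence $\varphi(s)\to e^{-s^2\varsigma^2/2}\int h$.

Only countably many choices were made, so this holds for all of them on one event of probability one. By Proposition \ref{reduce} we may replace $u$ by $e^{-H/2}f_n$. By the continuity of $H$ we may freeze the factor $e^{-H/2}$ at $x$. Since $\|\nabla f_n\|\lesssim\lambda$, the rescaled field is locally Lipschitz in $p$ with values in $L^2(\mathcal O(M))$, uniformly in $n$. This allows arbitrary $p_i$ and $a_i$, and allows us to replace $\lambda$ by $\sqrt{\nu_n}$. By density, $h$ may be any integrable function. This proves the convergence of finite-dimensional distributions.

A rescaled eigenfunction solves a divergence form elliptic equation with uniformly H\"older coefficients. Schauder estimates bound its $C^{1,1/2-\beta}$ norm on a ball by its $L^2$ norm on a larger ball. The latter has bounded second moment on $\mathcal O(M)$. This gives tightness in $C^1_{loc}$ and proves part 1.

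For part 2, apply \eqref{linear} to multiples of the real and imaginary parts of the kernel of $B$. Lemma \ref{half}, \eqref{GG} and Proposition \ref{local} give $\ip u{Bu}=N_0^{-1}\Tr BK+o(1)$. By (K4) and summation by parts, $N_0^{-1}\Tr BK\to\bar\sigma_B$, because the total variation of $\im m_\epsilon$ is $O(1/\gamma)$. It suffices to treat a countable family of $B$ with dense principal symbols. Indeed, $e^{-H/2}f_n$ tends weakly to zero, and the essential norm of $B$ is the supremum of the modulus of its principal symbol.
\end{proof}

\begin{coro}
Under the assumptions of Theorem \ref{main}, the following hold almost surely.
\begin{enumerate}
\item Fix $k$. Let $f_{n,1},\dots,f_{n,k}$ be real eigenfunctions of $-\Delta_w$, orthonormal in $L^2(e^{-H}dx)$, with eigenvalues within $\nu_n^{1/4}$ of $\nu_n\to\infty$. Let $X$ have density proportional to $e^{-H}$. Then $e^{-H(X)/2}(f_{n,1}(X),\dots,f_{n,k}(X))$ converges in Wasserstein distance to a standard Gaussian vector.
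\item There is $c_2>0$ such that every real eigenfunction for the $n$-th eigenvalue has at least $c_2n$ nodal domains.
\end{enumerate}
\end{coro}

\begin{proof}
Every normalized real linear combination of the $f_{n,i}$ is a quasimode. Theorem \ref{main} and the Cram\'er--Wold theorem give convergence in law. The second moments are bounded, so the Wasserstein distance tends to zero.

For part 2 we use the barrier argument of \cite{ns}, as in \cite{ing}. Choose $r_0$ with $\cJ(r_0)<0$. The field $\mathcal B-\mathcal B(0)\cJ(|\cdot|)$ is independent of $\mathcal B(0)$. So the open event $\mathcal B(0)>0>\max_{|p|=r_0}\mathcal B(p)$ has positive probability. By Theorem \ref{main}, for all large eigenvalues $\nu$, a fixed positive proportion of $M$ is covered by nodal domains of volume $O(\nu^{-d/2})$. There are therefore $\gtrsim\nu^{d/2}$ such domains. Since $H$ is bounded, the min-max principle shows that the $n$-th eigenvalue is of order $n^{2/d}$.
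\end{proof}

\begin{rem}
Since $H^\circ$ and $\vartheta$ are arbitrary, every smooth weight is a H\"older limit of weights for which the conclusions of Theorem \ref{main} hold. Some roughness is necessary. On a flat torus with smooth $H$, the normalized functions $e^{H/2}\cos(2\pi nx_1)$ are quasimodes for large $n$, and they do not satisfy \eqref{berry}. We have not computed $\alpha_d$, and we make no claim about Berry's conjecture for smooth chaotic metrics.
\end{rem}

\end{document}
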